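# Regret of Localized Predictive System-Level Synthesis by Projection and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yu and Li bound the dynamic regret of their localized predictive controller, PredSLS, using Riccati recursions and the spatial decay of inverse KKT matrices. We give a short proof using orthogonal projections and two counts of graph neighborhoods. Under their graph and model assumptions, we obtain a two-term bound whose constant depends only on bounds for the system matrices and on the localized cost-to-go. If the assumed stabilizing gains respect the locality constraint, this constant is independent of the horizon, the graph and the communication range. Their theorem then follows with one of its three terms deleted. Some such condition is needed: a three-node plant satisfies the printed assumptions and has regret exponential in the horizon. Without the condition, we still prove their bound whenever the temporal decay constants in its statement exist, with a larger network-dependent prefactor.

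***Keywords:*** Networked control, dynamic regret, system level synthesis, orthogonal projection.

## 1 Introduction

System-level synthesis (SLS) designs a controller through its closed-loop responses, which makes it possible to confine each disturbance to a neighborhood of its source [2]. The PredSLS controller of Wu, Yu and Li [1] adds disturbance predictions to this design. A larger communication range $\kappa$ gives the controller more freedom, but also lets a wrong prediction affect more nodes.

The main result of [1], Theorem 5.3, quantifies this trade-off. Let $p(\kappa)$ be the bound on the size of a $\kappa$-hop neighborhood defined in Section 2, and put $\Delta:=p(\operatorname{diam}\mathcal G)-p(\kappa)$. For disturbances of size $W$ and prediction error $\bar\varepsilon$, the theorem states that

$$
\mathrm{DR}(\mathtt{PredSLS})\le \mathcal O\Big(p(\kappa)^2\big(C_1\bar\varepsilon+C_2W^2\rho_0^{\kappa}\big)+C_3\Delta^2W^2\Big). \tag{1}
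$$

Here

$$
C_1=\Big(\frac{C(1+\rho)}{1-\rho}\Big)^2,\qquad C_3=\Big(\frac{C(2+\rho)}{1-\rho}\Big)^2,
$$

where $\rho\in(0,1)$ and $C\rho^{|t-k|}$ bounds the squared response at time $t$ to a unit impulse arriving at time $k$. Taking $t=k$ shows that $C\ge1$. The constants $C_2>0$ and $\rho_0\in(0,1)$ also involve a spatial decay estimate. The proof in [1] treats $N$ scalar subsystems over a horizon $T$, and its $\mathcal O$ hides $NT$ times a model constant.

That proof solves the localized problems explicitly, bounds the singular values of their KKT matrices, establishes spatial decay of the inverses, and compares trajectories node by node. This raises a question:

<p align="center"><i>Can the regret be bounded directly from the optimality of the localized responses?</i></p>

We show that it can. There are three contributions.

1. **A short proof.** The regret is the squared length of one disturbance-free trajectory. We bound that length by counting how many neighborhoods contain a given node and how many miss it. The proof occupies Appendix A and uses no result of [1].

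2. **A sharper bound.** Under the assumptions of [1], the regret is at most $c\,(Np(\kappa)^2\bar\varepsilon+nT\Delta W^2)$, where $n$ is the state dimension. The constant $c$ depends on matrix bounds and on the localized cost-to-go. When the stabilizing gains respect locality, $c$ is uniform and (1) follows (Theorem 4.1). The cost matrices may be dense and the graph may be directed.

3. **The role of stabilizability.** The argument in [1] uses stability under the locality constraint, which its Corollary D.1 asserts without proof. The printed assumptions do not imply this, and under them alone (1) can fail (Example 2). For every fixed plant for which $C$ and $\rho$ do exist, (1) holds under the printed assumptions with a prefactor linear in $T$ (Proposition 2).

**Table 1.** Comparison for scalar subsystems and locality-respecting gains, omitting model constants.

| | Wu, Yu and Li [1] | This paper |
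|---|---|---|
| Localized optimum | Riccati formulas | Orthogonal projection |
| Spatial estimate | Decay of KKT inverses | Counting |
| Graph growth | Sub-exponential | Arbitrary |
| Prediction term | $NTp(\kappa)^2\bar\varepsilon$ | $Np(\kappa)^2\bar\varepsilon$ |
| Locality terms | $NT(p(\kappa)^2\rho_0^\kappa+\Delta^2)W^2$ | $NT\Delta W^2$ |

### Related Work

**Distributed control and SLS.** The closest work is [1], and we know of no other proof of (1). The trade-off is also presented in the tutorial [3]. Shin et al. [4] use spatial decay to analyze truncated LQR gains. The reduction of localized SLS to Riccati equations, and the associated boundary rank condition, come from [5, 6].

Zhou and Matias [7] prove an exponentially small $\mathcal H_2$ gap for causal localized SLS, assuming local costs and local deadbeat feedback. They truncate the centralized response and repair the residual, and they point out that stabilizability alone does not ensure localizability. We also truncate and repair, but apply this step to an arbitrary disturbance-free trajectory, without requiring a small residual.

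**Projection methods.** The least-squares description of the noncausal optimum is standard; see, for example, [8]. The tail-cost argument in Lemma 1 is familiar from receding horizon control [9]. Bounding a sum of local projections by an overlap count is a basic tool in subspace correction [10]. Testing a sum of localization errors against the total error, with a cutoff, is an idea from multiscale finite elements [11]. Our contribution is to show that these tools give the PredSLS bound without any spatial decay estimate.

**Notational conventions.** We write $\|\cdot\|$ for the Euclidean norm of a vector or a whole signal, and for the induced matrix norm. For a set $S$ of nodes, $z|_S$ keeps the components of $z$ at nodes in $S$, at all times, and sets the others to zero. We abbreviate $w|_{\{i\}}$ to $w^i$.

## 2 Preliminaries and Problem Setup

Let $\mathcal G$ be a graph on $N$ nodes with finite diameter. Write $d_{\mathcal G}(j,i)$ for the distance from $j$ to $i$, and set $\mathcal N^r(i):=\{j:d_{\mathcal G}(j,i)\le r\}$. Node $i$ has $n_i\ge1$ states, and $n=\sum_i n_i$. The dynamics are

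$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad 0\le t<T,
$$

where $A^{ji}=0$ and $B^{ji}=0$ if $d_{\mathcal G}(j,i)>1$. A trajectory $z=(x_1,\dots,x_T,u_0,\dots,u_{T-1})$ has cost

$$
J(z)=\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Q_Tx_T=:z^\top Hz .
$$

We use the inner product $\langle y,z\rangle_J:=y^\top Hz$ and its norm $\|\cdot\|_J$.

### 2.1 Assumptions

Fix a range $1\le\kappa\le\operatorname{diam}\mathcal G$.

**Assumption 1** (Graph growth). *A function $g$ satisfies $|\{i:d_{\mathcal G}(j,i)=d\}|\le g(d)$ for every node $j$ and every $d\ge1$.*

As in [1], set $p(r):=(r+1)\max_{1\le d\le r}g(d)$.

**Assumption 2** (Model regularity). *There are $L,\mu>0$ and $\gamma\in(0,1)$ with the following properties.*

1. *$\|A\|,\|B\|\le L$ and $\mu I\preceq Q,R,Q_T\preceq LI$.*
2. *Let $A^{[i]},B^{[i]}$ be obtained by zeroing the rows of $A,B$ outside $\mathcal N^\kappa(i)$. For each $i$, some gain $K_i$ satisfies $\|K_i\|\le L$ and $\|(A^{[i]}-B^{[i]}K_i)^t\|\le L\gamma^t$ for all $t\ge0$.*
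3. *For each $i$, the submatrix of $B$ with rows in $\mathcal N^{\kappa+1}(i)\setminus\mathcal N^\kappa(i)$ and columns in $\mathcal N^\kappa(i)$ has full row rank.*

These are the assumptions of [1], except that $g$ need not be sub-exponential. We have chosen $L$ and $\mu$ to cover the gains and the terminal weight as well, so $Q_T$ may be $Q$ or the Riccati solution. Rank means row rank, as in [1, Appendix C.2].

**Definition 1.** The gain $K_i$ *respects locality* if, for every $\xi$ supported on $\mathcal N^\kappa(i)$, the input $K_i\xi$ is supported on $\mathcal N^{\kappa+1}(i)$ and the next state $(A-BK_i)\xi$ is supported on $\mathcal N^\kappa(i)$.

### 2.2 Problem Statement

Write the dynamics as $Ez=w$, where $(Ez)_t:=x_{t+1}-Ax_t-Bu_t$. Then $\|E\|\le1+2L$, and $E$ maps trajectories supported on $\mathcal N^r(i)$ to signals supported on $\mathcal N^{r+1}(i)$.

**Local prediction error.** The controller receives a prediction $\widehat w$, with error $e:=w-\widehat w$. The pair $(w,\widehat w)$ is *admissible* if $\|w_t\|_\infty\le W$ for all $t$ and $\|e^i\|^2\le\bar\varepsilon$ for all $i$. In that case

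$$
\|w\|^2\le nTW^2,\qquad \|e\|^2\le N\bar\varepsilon. \tag{2}
$$

**Performance benchmark.** Let $z^\star$ minimize $J$ subject to $Ez=w$. The dynamic regret $\mathrm{DR}$ is the supremum of $J(z)-J(z^\star)$ over admissible pairs, where $z$ is the closed-loop trajectory.

## 3 Distributed and Localized Synthesis

We recall the controller of [1, Algorithm 1]. As in [1, Appendix F], the synthesis uses the terminal weight $Q_T$, and locality also applies to the terminal state.

Let $\mathcal Z_i$ be the space of trajectories with states supported on $\mathcal N^\kappa(i)$ and inputs supported on $\mathcal N^{\kappa+1}(i)$. Take $1\le k\le T$ and $\xi$ supported on $\mathcal N^\kappa(i)$. Let $\delta_k\xi$ be the disturbance that equals $\xi$ at time $k-1$ and vanishes at other times. The *causal* and *noncausal* responses are

$$
\begin{aligned}
\varphi^i_k(\xi)&:=\arg\min\{J(z): z\in\mathcal Z_i,\ Ez=\delta_k\xi,\ u_t=0\text{ for }t<k\},\\
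\psi^i_k(\xi)&:=\arg\min\{J(z): z\in\mathcal Z_i,\ Ez=\delta_k\xi\}.
\end{aligned}
$$

Both problems are feasible: by Assumption 2(3), at each step an input supported on $\mathcal N^\kappa(i)$ can keep the next state supported there. The minimizers are minimum-norm solutions of linear systems, so they are unique and linear in $\xi$.

For a disturbance $f$ supported on $\mathcal N^\kappa(i)$, put

$$
\Phi_if:=\sum_{k=1}^T\varphi^i_k(f_{k-1}),\qquad \Psi_if:=\sum_{k=1}^T\psi^i_k(f_{k-1}).
$$

Both lie in $\mathcal Z_i$, and $E\Phi_if=E\Psi_if=f$. PredSLS applies the input part of

$$
z=\sum_i\big(\Phi_iw^i+(\Psi_i-\Phi_i)\widehat w^i\big). \tag{3}
$$

The input $u_t$ uses only predictions and past disturbances. Since $Ez=w$, (3) is the closed-loop trajectory.

Finally, define the *localized cost-to-go constant*

$$
\Lambda:=\max\{J(\varphi_k^i(\xi)):\ i,\ k,\ \|\xi\|=1,\ \xi\text{ supported on }\mathcal N^\kappa(i)\}.
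$$

It is finite, and $\Lambda\ge\mu$ because the causal response has $x_k=\xi$.

## 4 Performance Analysis of PredSLS

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Optimum Characterization

Let $\Pi_i$ be the $J$-orthogonal projection onto $\mathcal V_i:=\mathcal Z_i\cap\ker E$.

**Proposition 1** (Regret identity). *Let $z$ be given by (3), and put $v:=z-z^\star\in\ker E$. Then*

$$
J(z)-J(z^\star)=\|v\|_J^2=\sum_i\langle\Phi_ie^i,\Pi_iv\rangle_J+\sum_i\langle\Phi_iw^i,(I-\Pi_i)v\rangle_J. \tag{4}
$$

The proof is in Appendix A.2. Prediction errors are paired with the part of $v$ that lies in $\mathcal V_i$, and disturbances with the part orthogonal to it.

### 4.2 Gain and Counting Properties

The next two lemmas bound the two factors in each inner product of (4). They are proved in Appendices A.3 and A.4.

**Lemma 1** (Causal gain). *Let $\Gamma:=2\Lambda^{3/2}/\mu$. Then $\|\Phi_if\|_J\le\Gamma\|f\|$ for every $f$ supported on $\mathcal N^\kappa(i)$.*

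**Lemma 2** (Projection sums). *Every $v\in\ker E$ satisfies*

$$
\sum_i\|\Pi_iv\|_J^2\le a\|v\|_J^2,\qquad \sum_i\|(I-\Pi_i)v\|_J^2\le b\|v\|_J^2,
$$

*where*

$$
a:=\frac L\mu\,p(\kappa)^2,\qquad b:=\frac2\mu\big(\sqrt L+(1+2L)\Gamma\big)^2\Delta .
$$

### 4.3 Regret Bound

**Theorem 4.1** (Regret bound). *Under Assumptions 1 and 2,*

$$
\mathrm{DR}(\mathtt{PredSLS})\le2\Gamma^2\big(aN\bar\varepsilon+b\,nTW^2\big)\le c\,\big(Np(\kappa)^2\bar\varepsilon+nT\Delta W^2\big), \tag{5}
$$

*where $c$ depends only on $L$, $\mu$ and an upper bound for $\Lambda$. If the gains in Assumption 2(2) can be chosen to respect locality, then*

$$
\Lambda\le\frac{L^3(1+L^2)}{1-\gamma^2}. \tag{6}
$$

*In that case $c$ depends only on $L,\mu,\gamma$, and (1) holds with hidden factor $c\,nT$, even with $C_2$ replaced by zero.*

The proof is in Appendix A.1.

**Remark 1.** The two terms of (5) retain the trade-off identified in [1]. The prediction term grows with $\kappa$. The locality term decreases with $\kappa$ and vanishes at $\kappa=\operatorname{diam}\mathcal G$.

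## 5 Examples and the Stabilizability Hypothesis

**Example 1** (Chain graph). The chain experiment of [1] has $A=B$. The gain $K_i=I$ sends every state to zero in one step and respects locality. Hence (6) applies for every $\kappa$ and every length of the chain.

**Example 2** (Instability caused by locality). On the path with three scalar nodes, take $\kappa=1$ and

$$
A=\frac12\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&1&0\\0&-4&0\\0&1&0\end{bmatrix},\qquad Q=R=I,\qquad I\preceq Q_T\preceq2I .
$$

Since $\|A\|^2=1/2$, the zero gain stabilizes the plant and all its truncations, and the Riccati solution is an allowed value of $Q_T$. The nonempty submatrices in Assumption 2(3) are $[0\ \ 1]$ and $[1\ \ 0]$. Thus Assumptions 1 and 2 hold with $g\equiv2$, $L=5$, $\mu=1$ and $\gamma=2^{-1/2}$.

Let $w_0=(W,0,0)^\top$, let all later disturbances vanish, and let $\widehat w=w$. The closed-loop trajectory lies in $\mathcal Z_1$, so the state of node 3 is always zero. With superscripts denoting nodes, this forces $u_t^{(2)}=-x_t^{(2)}/2$, and therefore

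$$
x^{(1)}_{t+1}=w^{(1)}_t,\qquad x^{(2)}_{t+1}=2x^{(2)}_t+\tfrac12x^{(1)}_t .
$$

It follows that $x_T^{(2)}=2^{T-3}W$ for $T\ge2$. The zero input costs at most $2W^2$, so

$$
\mathrm{DR}(\mathtt{PredSLS})\ge(4^{T-3}-2)W^2 .
$$

Thus the printed assumptions alone cannot give (1) with horizon-independent constants and a prefactor polynomial in $T$.

The step of [1] that fails here is Corollary D.1, which asserts that the optimal locality-constrained gains are uniformly bounded and stabilizing. Whenever that assertion holds, it bounds $\Lambda$ uniformly, so (5) yields (1).

In Example 2, the constants $C$ and $\rho$ named in (1) do not exist independently of $T$. When they do exist, no condition on the gains is needed to prove (1) for a fixed plant.

**Proposition 2** (Printed assumptions). *Let Assumptions 1 and 2 hold. Suppose that, for all $i$ and $k$, the causal response to each coordinate unit vector at node $i$ satisfies $\|(x_t,u_t)\|^2\le C\rho^{t-k}$ for $k\le t\le T$, where $u_T:=0$. Then, with $\bar n:=\max_in_i$,*

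$$
\mathrm{DR}(\mathtt{PredSLS})\le8L\bar nN\Big(\frac L\mu\,C_1p(\kappa)^2\bar\varepsilon+nT\,C_3\Delta^2W^2\Big).
$$

The proof is in Appendix B. For scalar subsystems, the prefactor on the last term is of order $N^2T$, compared with $NT$ in Theorem 4.1.

## 6 Conclusion and Future Directions

With locality-respecting stabilizing gains, the PredSLS regret bound follows from one projection identity, a gain estimate and two counts. The spatial decay theorem of [1] is neither used nor reproved. It would be useful to know for which graphs and dense cost matrices the linear dependence on $\Delta$ in (5) is sharp.

## References

[1] Y. Wu, J. Yu, and T. Li, "System-level performance and communication tradeoff in networked control with predictions," arXiv:2508.13475, 2025.

[2] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annual Reviews in Control*, vol. 47, 2019.

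[3] L. Furieri, S. Han, A. Martin, J. Yu, and J. Doyle, "Learning, adapting, and certifying control policies in system-level coordinates," arXiv:2612.12216, 2026.

[4] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM Journal on Control and Optimization*, vol. 61, 2023.

[5] J. Yu, Y.-S. Wang, and J. Anderson, "Localized and distributed $\mathcal H_2$ state feedback control," *American Control Conference*, 2021.

[6] O. Kjellqvist and J. Yu, "On infinite-horizon system level synthesis problems," arXiv:2210.15815, 2022.

[7] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[8] A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate, "Safe control with minimal regret," *Learning for Dynamics and Control*, 2022.

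[9] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Transactions on Automatic Control*, vol. 53, 2008.

[10] J. Xu, "Iterative methods by space decomposition and subspace correction," *SIAM Review*, vol. 34, 1992.

[11] A. Målqvist and D. Peterseim, "Localization of elliptic multiscale problems," *Mathematics of Computation*, vol. 83, 2014.

## Appendix A. Proof of Theorem 4.1

### A.1 Main Argument

Apply Cauchy–Schwarz to (4), followed by Lemmas 1 and 2:

$$
\|v\|_J^2\le\Gamma\big(\sqrt a\,\|e\|+\sqrt b\,\|w\|\big)\|v\|_J. \tag{7}
$$

Hence $J(z)-J(z^\star)\le2\Gamma^2(a\|e\|^2+b\|w\|^2)$, and (2) gives (5).

Suppose that $K_i$ respects locality. Using $u_t=-K_ix_t$ from $x_k=\xi$ onward is then feasible for the causal problem. Along this trajectory $A-BK_i$ agrees with $A^{[i]}-B^{[i]}K_i$, so $\|x_t\|\le L\gamma^{t-k}\|\xi\|$. The cost at time $t$ is at most $L(1+L^2)\|x_t\|^2$, and summing gives (6).

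Finally, $C_1,C_3\ge1$ and $N\le nT$. Also $\Delta\le\Delta^2$, since $\Delta$ is either zero or at least one by (8) below. Thus (5) implies (1). ∎

### A.2 Proof of Proposition 1

The feasible set of the noncausal problem is $\varphi_k^i(\xi)+\mathcal V_i$. Its shortest element is $(I-\Pi_i)\varphi_k^i(\xi)$, so $\Psi_i=(I-\Pi_i)\Phi_i$. Equation (3) becomes

$$
z=\sum_i\big(\Pi_i\Phi_ie^i+(I-\Pi_i)\Phi_iw^i\big).
$$

Likewise, $z^\star$ is the shortest element of $z+\ker E$, so it is $J$-orthogonal to $v$. Therefore $J(z)-J(z^\star)=\|v\|_J^2=\langle z,v\rangle_J$. Substituting the expression for $z$ and using the self-adjointness of $\Pi_i$ gives (4). ∎

### A.3 Proof of Lemma 1

Let $\ell_t(z)$ be the term of $J(z)$ at time $t$, with $\ell_T$ the terminal cost. Along $\varphi_k^i(\xi)$, let $s_t:=\sum_{\tau=t}^T\ell_\tau$.

For $t\ge k$, replacing the tail from time $t$ by $\varphi_t^i(x_t)$ preserves feasibility. Optimality therefore gives

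$$
s_t\le\Lambda\|x_t\|^2\le(\Lambda/\mu)\,\ell_t .
$$

With $q:=\sqrt{1-\mu/\Lambda}$, we obtain $s_{t+1}=s_t-\ell_t\le q^2s_t$. Thus $\ell_t\le\Lambda q^{2(t-k)}\|\xi\|^2$ for $t\ge k$, while $\ell_t=0$ for $t<k$.

Since $\sqrt{\ell_t}$ is a seminorm,

$$
\sqrt{\ell_t(\Phi_if)}\le\sqrt\Lambda\sum_{k=1}^tq^{t-k}\|f_{k-1}\| .
$$

Young's inequality $\|\alpha*\beta\|_2\le\|\alpha\|_1\|\beta\|_2$ now gives $\|\Phi_if\|_J\le\sqrt\Lambda\,\|f\|/(1-q)$. The claim follows from $1-q\ge(1-q^2)/2=\mu/(2\Lambda)$. ∎

### A.4 Proof of Lemma 2

**Step 1: Nearby nodes.** The trajectory $y:=\Pi_iv$ is supported on $\mathcal N^{\kappa+1}(i)$, so

$$
\|y\|_J^2=y^\top Hv\le\mu^{-1/2}\|y\|_J\,\big\|(Hv)|_{\mathcal N^{\kappa+1}(i)}\big\| .
$$

From any node $j$, at most $p(\kappa)$ nodes can be reached within $\kappa$ steps. Hence at most $p(\kappa)^2$ can be reached within $\kappa+1\le2\kappa$ steps, so $j$ belongs to at most $p(\kappa)^2$ of the sets $\mathcal N^{\kappa+1}(i)$. Using $H^2\preceq LH$, we get

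$$
\sum_i\|\Pi_iv\|_J^2\le\mu^{-1}p(\kappa)^2\|Hv\|^2\le a\|v\|_J^2 .
$$

**Step 2: Distant nodes.** If $\kappa=\operatorname{diam}\mathcal G$, then $\mathcal V_i=\ker E$ and the second sum is zero. Otherwise, let $\bar g:=\max_{1\le d\le\operatorname{diam}\mathcal G}g(d)\ge1$. The definition of $p$ gives

$$
\Delta\ge(\operatorname{diam}\mathcal G-\kappa)\,\bar g\ge1. \tag{8}
$$

Split $v=v_i^{\rm in}+v_i^{\rm out}$, where $v_i^{\rm in}:=v|_{\mathcal N^{\kappa-1}(i)}$. Since $Ev=0$, the residual

$$
f_i:=Ev_i^{\rm in}=-Ev_i^{\rm out}
$$

is supported on $\mathcal N^\kappa(i)$ and has norm at most $(1+2L)\|v_i^{\rm out}\|$. The repaired trajectory $v_i^{\rm in}-\Phi_if_i$ lies in $\mathcal V_i$. As $\Pi_iv$ is the point of $\mathcal V_i$ nearest to $v$, Lemma 1 gives

$$
\|(I-\Pi_i)v\|_J\le\|v_i^{\rm out}+\Phi_if_i\|_J\le\big(\sqrt L+(1+2L)\Gamma\big)\|v_i^{\rm out}\| .
$$

A node $j$ contributes to $v_i^{\rm out}$ only if $d_{\mathcal G}(j,i)\ge\kappa$. By (8), the number of such $i$ is at most $(\operatorname{diam}\mathcal G-\kappa+1)\bar g\le2\Delta$. Therefore

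$$
\sum_i\|v_i^{\rm out}\|^2\le2\Delta\|v\|^2\le\frac{2\Delta}\mu\|v\|_J^2 .
$$

The last two displays give the second bound. ∎

## Appendix B. Proof of Proposition 2

In (4), $\Phi_i$ acts only on signals $f$ supported at node $i$. For these, the hypothesis, Cauchy–Schwarz over the $n_i$ coordinates, and Young's inequality give

$$
\|\Phi_if\|_J^2\le\frac{L\bar nC}{(1-\sqrt\rho)^2}\|f\|^2\le4L\bar n\min(C_1,C_3)\,\|f\|^2 .
$$

The sum $\sum_i\|(I-\Pi_i)v\|_J^2$ is at most $N\|v\|_J^2$, and it vanishes when $\kappa=\operatorname{diam}\mathcal G$. By (8), it is therefore at most $N\Delta^2\|v\|_J^2$.

So (7) holds with $\Gamma^2$ replaced by $4L\bar n\min(C_1,C_3)$ and $b$ replaced by $N\Delta^2$. Applying (2) as in Appendix A.1 proves the claim. ∎
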